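\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\YY}{\mathbb Y}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathbb K}
\newcommand{\CC}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\JJ}{\mathcal J}
\newcommand{\NN}{\mathcal N}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\OT}{\Omega_T}
\newcommand{\lb}{\bar\ell}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

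\title{Strong stationarity for viscous history-dependent evolutionary VIs\\ with pointwise bounds on the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betz proved strong stationarity for the unconstrained optimal control of two viscous damage models with fatigue. We show that both optimality systems remain necessary under pointwise bounds on the load, with hypotheses on the data alone. In the single-field model, viscosity makes an upper bound above the toughness harmless for every objective, while a lower bound requires a sign condition on the control cost. In the two-field model, for a class of analytic fatigue laws, both bounds are harmless for every objective unless they equal the initial toughness. This is false without fatigue. For general fatigue laws and an arbitrary closed convex set of controls, we prove strong stationarity for almost every translate of that set.
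\end{abstract}

\section{Introduction}

Damage models with fatigue \cite{ACO} lead to evolutionary variational inequalities (EVIs) whose dissipation depends on the history of the state. If viscosity is present, such an EVI can be solved for the rate and turns into a non-smooth ODE in Hilbert space \cite[Sec.\,3]{B}. On this basis, Betz \cite[Secs.\,4.1, 4.2]{B} proved that local minimizers are \emph{strongly stationary} in the control of a single-field and of a two-field damage model. Thus they satisfy an adjoint system which is equivalent to the absence of descent directions (B-stationarity).

In both theorems the load $\ell$ ranges over all of $L^2(0,T;L^2(\Omega))$. The underlying argument \cite{B19}, which goes back to Mignot \cite{M}, needs a dense set of admissible directions. Here we impose the constraint
\[
a\le \ell\le b\quad\text{a.e.\ in }(0,T)\times\Omega ,
\]
which destroys this density as soon as it is active on a set of positive measure. Our contributions are the following.
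\begin{itemize}
\item \emph{Single-field model} (Theorem \ref{thm:P}). If the toughness does not increase in time, strong stationarity holds for every differentiable objective under any constant upper bound above the initial toughness. A lower bound may be added under a sign condition, which for $\JJ_1(q)+\frac\nu2\|\ell\|^2$ reads $\nu a\le0$. If $\nu>0$ and $a\le0<b$ are constant, no monotonicity of the toughness is needed.
\item \emph{Two-field model} (Theorem \ref{thm:Q}). For cumulative or exponentially fading memory and a class of degradation functions that includes the logistic and the Gaussian law, we obtain a characterization. Given constant bounds $a<b$, local minimizers are strongly stationary for every objective \emph{if and only if} neither bound equals the initial toughness.
\item \emph{Arbitrary convex constraints} (Theorem \ref{thm:gen}). For both models, all fatigue laws of \cite{B} and any locally Lipschitz differentiable objective, all local minimizers are strongly stationary for almost every translate of the admissible set.
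\end{itemize}
For $a=-\infty$ and $b=\infty$, Theorems \ref{thm:P} and \ref{thm:Q} need no hypotheses beyond those of \cite{B} and give back its two theorems. For the two-field model we also drop the requirements that the objective be continuously differentiable and Lipschitz on bounded sets.

The closest earlier result with control bounds is due to G.~Wachsmuth \cite{W}. He proved strong stationarity for the \emph{elliptic} obstacle problem with quadratic control cost under sign conditions on the bounds, and showed that it can fail otherwise; see \cite{AHR} for elliptic quasi-variational inequalities. The case $\nu>0$, $a\le0<b$ above is the evolutionary counterpart of his theorem. For non-smooth equations, the results in \cite{B23,B24} involve constraint qualifications on the unknown minimizer, and \cite{ABW} relies on a second, unconstrained control. The strong stationarity theorems for EVIs in \cite{B19,B,BC,C} use a dense set of admissible directions. We know of no previous theorem of this strength for an EVI with active pointwise bounds on the control.

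The paper is organized as follows. In section \ref{sec:abs} we show, for any convex control constraint, that a B-stationary point has two multipliers, each satisfying one half of the sign conditions. For finite-dimensional complementarity problems it is classical to produce one multiplier per branch and then compare them \cite{PF,BG}; see \cite{HW} for branch multipliers in Lebesgue spaces. In our setting they come from a fixed point equation and the minimax theorem. Section \ref{sec:dm} joins the two halves by exploiting the dynamics. In subsection \ref{sec:P}, viscosity keeps the damage from ever balancing the maximal load. In subsection \ref{sec:Q}, fatigue keeps the damage threshold moving, so that a load resting at a bound cannot follow it. Subsection \ref{sec:ex} contains counterexamples.

\subsection*{Notation}
We fix $T>0$ and write $s^\pm=\max(\pm s,0)$. The subspaces of $H^1(0,T;X)$ of functions vanishing at $0$ and at $T$ are $H^1_0(0,T;X)$ and $H^1_T(0,T;X)$. We set $(\I u)(t)=\int_0^tu(s)\,ds$. Dual pairings are written $\dual\cdot\cdot$ and scalar products $(\cdot,\cdot)$. The polar cone of $K$ is $K^\circ$, its annihilator is $K^\perp$, and $\chi_E$ is the characteristic function of $E$. Functions in $H^1_0(\Omega)$ are identified with their quasi-continuous representatives, and ``q.e.'' means outside a set of capacity zero. Functions in $H^1(0,T;L^2(\Omega))$ are taken to be absolutely continuous in $t$ for a.e.\ $x$.

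\section{Multipliers under convex control constraints}\label{sec:abs}

We consider the problem
\begin{equation}\label{eq:prob}
\min_{\ell\in\Uad}J(y,\ell)\quad\text{s.t.}\quad \dot y=f(\Phi(y)+B\ell)\ \text{ a.e.\ in }(0,T),\quad y(0)=0 .
\end{equation}
Here $Y$ and $Z$ are separable real Hilbert spaces, $\YY:=L^2(0,T;Y)$ and $\ZZ:=L^2(0,T;Z)$. The viscosity operator $\V:Y\to Y^*$ is linear, bounded, self-adjoint and coercive. We give $Y$ the norm $\dual{\V\cdot}{\cdot}^{1/2}$ and $Y^*$ the dual norm. For a closed convex cone $K\subset Y$ and $v\in Y^*$, let $\Pi_Kv$ be the projection of $\V^{-1}v$ onto $K$. The map $\Pi_K$ is non-expansive, and
\begin{equation}\label{eq:proj}
u=\Pi_Kv\iff u\in K,\quad v-\V u\in K^\circ,\quad\dual{v-\V u}{u}=0 .
\end{equation}
We use the same notation for cones in $\YY$.

\begin{assumption}\label{as:abs}
The following holds throughout this section.
\begin{enumerate}
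\item $f:Y^*\to Y$ is non-expansive and directionally differentiable. For each $\omega\in Y^*$ there is a closed convex cone $K(\omega)\subset Y$ with $f'(\omega;\cdot)=\Pi_{K(\omega)}$.
\item $\Phi:\YY\to\YY^*$ is G\^ateaux differentiable, and there is $L>0$ such that, for all $y_1,y_2\in\YY$ and a.e.\ $t$,
\[
\|\Phi(y_1)(t)-\Phi(y_2)(t)\|\le L\Big(\|(y_1-y_2)(t)\|+\int_0^t\|y_1-y_2\|\,ds\Big).
\]
\item $B:Z\to Y^*$ is linear and bounded, $\Uad\subset\ZZ$ is non-empty, closed and convex, and $J:\YY\times\ZZ\to\R$ is Fr\'echet differentiable.
\end{enumerate}
\end{assumption}

\subsection{Preliminaries}

Put $\rho:=2L(1+T)$. Young's convolution inequality gives
\begin{equation}\label{eq:w}
\|e^{-\rho t}(\Phi(\I u_1)-\Phi(\I u_2))\|_{\YY^*}\le\tfrac12\|e^{-\rho t}(u_1-u_2)\|_\YY\quad\forall\,u_1,u_2\in\YY.
\end{equation}
The first lemma corresponds to \cite[Sec.\,3.2]{B}.

\begin{lemma}[Control-to-state map]\label{lem:S}
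The solution map $S:\ZZ\to H^1_0(0,T;Y)$ of the state equation is well defined, Lipschitz continuous and directionally differentiable. With $y=S(\ell)$ we have $S'(\ell;h)=\I u$, where $u\in\YY$ is the unique solution of
\[
u=f'\big(\Phi(y)+B\ell;\,\Phi'(y)\I u+Bh\big).
\]
\end{lemma}
\begin{proof}
Use the norm $\|e^{-\rho t}\cdot\|_\YY$. The map $G(v,\ell):=f(\Phi(\I v)+B\ell)$ is a $\frac12$-contraction in $v$ and Lipschitz in $\ell$. It is directionally differentiable by dominated convergence and the chain rule, and its derivative has the same contraction property. Hence $\dot y$ and $u$ exist uniquely, and $S$ is Lipschitz. For $y_\tau=S(\ell+\tau h)$ we get
\[
\|\dot y_\tau-\dot y-\tau u\|\le2\|G(\dot y+\tau u,\ell+\tau h)-\dot y-\tau u\|=o(\tau).\qedhere
\]
\end{proof}

Let $j(\ell):=J(S(\ell),\ell)$. We fix $\lb\in\Uad$ and put
\[
\bar y:=S(\lb),\quad \bar z:=\Phi(\bar y)+B\lb,\quad M:=\Phi'(\bar y)\I,\quad \KK:=\{u\in\YY: u(t)\in K(\bar z(t))\text{ a.e.}\}.
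\]
Derivatives of $J$ are taken at $(\bar y,\lb)$. For $v\in\YY^*$ the function $f'(\bar z(\cdot);v(\cdot))$ is measurable, so it equals $\Pi_\KK v$. In particular, $\KK^\circ=\Pi_\KK^{-1}(0)$ consists of those $v$ with $v(t)\in K(\bar z(t))^\circ$ a.e. Differentiating \eqref{eq:w} and passing to adjoints, we find
\begin{equation}\label{eq:M}
\|e^{-\rho t}Mu\|_{\YY^*}\le\tfrac12\|e^{-\rho t}u\|_\YY,\qquad \|e^{\rho t}M^*\lambda\|_{\YY^*}\le\tfrac12\|e^{\rho t}\lambda\|_\YY .
\end{equation}

\begin{definition}
The control $\lb$ is \emph{B-stationary} if $j'(\lb;\ell-\lb)\ge0$ for all $\ell\in\Uad$. It is \emph{strongly stationary} if there are $\xi\in H^1_T(0,T;Y^*)$ and $\lambda\in\YY$ such that
\begin{subequations}\label{eq:ss}
\begin{gather}
-\dot\xi-\Phi'(\bar y)^*\lambda=\partial_yJ,\label{eq:adj}\\
\dual{\xi(t)}{f'(\bar z(t);v)}\ge\dual v{\lambda(t)}\quad\forall\,v\in Y^*,\ \text{a.e.\ in }(0,T),\label{eq:sign}\\
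(B^*\lambda+\partial_\ell J,\ell-\lb)_\ZZ\ge0\quad\forall\,\ell\in\Uad.\label{eq:grad}
\end{gather}
\end{subequations}
\end{definition}

Local minimizers are B-stationary by Lemma \ref{lem:S}. We denote the solution of \eqref{eq:adj} by $\xi[\lambda]=M^*\lambda+\I^*\partial_yJ$. The sign condition \eqref{eq:sign} is equivalent to
\begin{equation}\label{eq:halves}
\V\lambda-\xi\in\KK^\circ\qquad\text{and}\qquad\lambda\in\KK .
\end{equation}
Indeed, \eqref{eq:halves} follows by testing with $v\in\V K(\bar z(t))$ and $v\in K(\bar z(t))^\circ$. The converse follows from the decomposition $v=\V u+(v-\V u)$ in \eqref{eq:proj}.

\begin{lemma}\label{lem:id}
Let $h\in\ZZ$, write $S'(\lb;h)=\I u$ and put $\mu:=Mu+Bh-\V u$. Then $u\in\KK$, $\mu\in\KK^\circ$ and $\dual{\mu(t)}{u(t)}=0$ a.e. For every $\lambda\in\YY$,
\begin{equation}\label{eq:id}
j'(\lb;h)=\dual{\xi[\lambda]-\V\lambda}{u}-\dual\mu\lambda+(B^*\lambda+\partial_\ell J,h)_\ZZ .
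\end{equation}
In particular, strong stationarity implies B-stationarity.
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:proj}. For \eqref{eq:id}, insert $Mu=\V u+\mu-Bh$ into $\dual{\partial_yJ}{\I u}=\dual{\xi[\lambda]}u-\dual{Mu}\lambda$. The last claim follows from \eqref{eq:halves} and \eqref{eq:grad}.
\end{proof}

\begin{lemma}\label{lem:fix}
Let $\CC\subset\YY$ be a closed convex cone with $\theta\CC\subset\CC$ for all non-negative $\theta\in L^\infty(0,T)$. Then the equation $\lambda=\Pi_\CC\,\xi[\lambda]$ has a solution, and
\[
\|e^{\rho t}\lambda\|_\YY\le R:=2\|e^{\rho t}\xi[0]\|_{\YY^*}.
\]
\end{lemma}
\begin{proof}
Let $\theta=e^{\rho t}$, $u=\Pi_\CC v$ and $\mu=v-\V u$. Then $\theta u\in\CC$ and $\theta\mu\in\CC^\circ$. The numbers $\dual\mu{\theta^2u}$ and $\dual\mu{(e^{2\rho T}-\theta^2)u}$ are non-positive and add up to zero, so both vanish. By \eqref{eq:proj}, $\Pi_\CC(\theta v)=\theta\Pi_\CC v$. Thus $\Pi_\CC$ is also non-expansive for the norms weighted by $\theta$. By \eqref{eq:M}, $\lambda\mapsto\Pi_\CC\xi[\lambda]$ is a $\frac12$-contraction in the weighted norm. Since $\Pi_\CC0=0$, its fixed point satisfies the bound.
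\end{proof}

\subsection{Main results}

\begin{theorem}[Two multipliers]\label{thm:two}
Let $\lb$ be B-stationary. Then there are $\lambda_1,\lambda_2\in\YY$, both satisfying \eqref{eq:grad}, such that
\begin{align}
\V\lambda_1-\xi[\lambda_1]&\in\KK^\circ, & \lambda_1&\in\overline{\KK-\KK},\label{eq:h1}\\
\V\lambda_2-\xi[\lambda_2]&\in(\KK\cap-\KK)^\perp, & \lambda_2&\in\KK.\label{eq:h2}
\end{align}
\end{theorem}
\begin{proof}
Let $\Lambda_1$ and $\Lambda_2$ be the sets of solutions of \eqref{eq:h1} and \eqref{eq:h2} with $\|e^{\rho t}\lambda\|_\YY\le R$. Both are convex and weakly compact. Fix $\ell\in\Uad$, and take $u,\mu$ from Lemma \ref{lem:id} with $h=\ell-\lb$. We claim that each $\Lambda_i$ contains some $\lambda$ with
\begin{equation}\label{eq:claim}
\dual{\xi[\lambda]-\V\lambda}{u}-\dual\mu\lambda\le0 .
\end{equation}

For $i=1$, apply Lemma \ref{lem:fix} to the closure $\CC$ of $\{\vartheta u-k:\vartheta\in L^\infty(0,T),\ k\in\KK\}$. Then $\lambda\in\CC\subset\overline{\KK-\KK}$. Since $\xi[\lambda]-\V\lambda\in\CC^\circ$, and $\CC$ contains $-\KK$ and $\pm u$, we get $\lambda\in\Lambda_1$ and $\dual{\xi[\lambda]-\V\lambda}u=0$. Moreover, $\dual\mu{\vartheta u-k}=-\dual\mu k\ge0$, so $\dual\mu\lambda\ge0$.

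For $i=2$, take $\CC=\{k\in\KK:\dual{\mu(t)}{k(t)}=0\text{ a.e.}\}$. This cone contains $u$ and the subspace $\KK\cap-\KK$. Hence $\lambda\in\Lambda_2$, $\dual{\xi[\lambda]-\V\lambda}u\le0$ and $\dual\mu\lambda=0$. This proves the claim.

B-stationarity, \eqref{eq:id} and \eqref{eq:claim} now give
\[
\inf_{\ell\in\Uad}\ \max_{\lambda\in\Lambda_i}\ (B^*\lambda+\partial_\ell J,\ell-\lb)_\ZZ\ge0,\qquad i=1,2.
\]
The function in this formula is affine and weakly continuous in each variable. Both sets are convex, and $\Lambda_i$ is weakly compact. By the minimax theorem \cite{S}, infimum and maximum may be interchanged, which yields $\lambda_i$.
\end{proof}

\begin{corollary}\label{cor:free}
If $\Uad=\ZZ$ and $B$ has dense range, then every B-stationary point is strongly stationary, with a unique pair $(\xi,\lambda)$.
\end{corollary}
\begin{proof}
Here \eqref{eq:grad} reads $B^*\lambda=-\partial_\ell J$, and $B^*$ is injective. Hence $\lambda_1=\lambda_2$, and \eqref{eq:halves} holds.
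\end{proof}

The next theorem allows any convex constraint, for instance loads supported in a subdomain or confined to a finite-dimensional space. Its proof uses the classical device of differentiating a value function, cf.\ \cite[Ch.\,6]{Cl}; see \cite{SS} for a finite-dimensional genericity result. A set is called \emph{Gaussian null} if it lies in a Borel set that is null for every non-degenerate Gaussian measure.

\begin{theorem}[Generic strong stationarity]\label{thm:gen}
Let $B$ have dense range, let $J$ be locally Lipschitz, and let $U_0\subset\ZZ$ be non-empty, closed and convex. For all $p\in\ZZ$ outside a Gaussian null set, every local minimizer of \eqref{eq:prob} with $\Uad=p+U_0$ is strongly stationary.
\end{theorem}
\begin{proof}
Fix a countable base of open balls in $\ZZ$. Consider all pairs $O,O'$ of these balls such that $O$ meets $U_0$ and $j$ is Lipschitz on $O+O'$. For each pair, $\phi(p):=\inf_{v\in U_0\cap O}j(p+v)$ is Lipschitz on $O'$. A Lipschitz function on an open subset of a separable Hilbert space is G\^ateaux differentiable outside a Gaussian null set \cite{P}. Let $p$ avoid these countably many null sets.

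Given a local minimizer $\lb=p+\bar v$, choose a pair with $\bar v\in O$, $p\in O'$ and $\phi(p)=j(\lb)$. Put $\eta=\nabla\phi(p)$. From $j(\lb+\tau h)\ge\phi(p+\tau h)$ we get $j'(\lb;h)\ge(\eta,h)$ for all $h\in\ZZ$. Corollary \ref{cor:free}, applied to the objective $J-(\eta,\ell)$, gives $\xi,\lambda$ with \eqref{eq:adj}, \eqref{eq:sign} and $B^*\lambda+\partial_\ell J=\eta$.

For $v\in U_0$ and small $\tau>0$ we have $\bar v+\tau(v-\bar v)\in U_0\cap O$. Therefore $\phi(p-\tau(v-\bar v))\le j(\lb)=\phi(p)$. It follows that $(\eta,v-\bar v)\ge0$, which is \eqref{eq:grad}.
\end{proof}

\section{Strong stationarity for fatigue damage models with bounded loads}\label{sec:dm}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded Lipschitz domain, let $\OT:=(0,T)\times\Omega$, and let $\alpha,\beta,\epsilon>0$. The toughness of the material is $\kappa(H(y))$, where $y$ is the damage. The first item below is the standing hypothesis of \cite[Sec.\,4]{B}.

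\begin{assumption}\label{as:dm}
The following holds throughout this section.
\begin{enumerate}
\item $\kappa:\R\to\R$ is Lipschitz and differentiable. The operator $H:L^2(\OT)\to L^2(\OT)$ is G\^ateaux differentiable and satisfies, for all $y_1,y_2$ and a.e.\ $t$,
\[
\|H(y_1)(t)-H(y_2)(t)\|_{L^2(\Omega)}\le L_H\int_0^t\|y_1-y_2\|_{L^2(\Omega)}\,ds.
\]
\item $a,b:\OT\to[-\infty,\infty]$ are measurable with $a<b$, and $\Uad:=\{\ell\in L^2(\OT):a\le\ell\le b\}$ is non-empty.
\end{enumerate}
\end{assumption}

For $g\in L^2(\OT)$, the inequality $(g,\ell-\lb)\ge0$ holds for all $\ell\in\Uad$ if and only if
\begin{equation}\label{eq:pw}
g\ge0\ \text{ a.e.\ in }\{\lb<b\}\qquad\text{and}\qquad g\le0\ \text{ a.e.\ in }\{\lb>a\}.
\end{equation}

\subsection{The single-field model ($H^1_0$-viscosity)}\label{sec:P}

Let $Y=H^1_0(\Omega)$, $\V=-\epsilon\Delta$ and $f=\Pi_{\mathcal C}$, where $\mathcal C=\{v\in H^1_0(\Omega):v\ge0\}$. Thus $f$ is the solution map of the obstacle problem. By \cite[Sec.\,4.1]{B}, the control problem for the single-field model takes the form
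\begin{equation}\tag{P}\label{eq:P}
\min_{\ell\in\Uad}\JJ(q,\ell)\quad\text{s.t.}\quad\dot q=f(z),\quad z=\alpha\Delta q+\ell-\kappa(H(q)),\quad q(0)=0 .
\end{equation}
The objective $\JJ:L^2(0,T;H^1_0(\Omega))\times L^2(\OT)\to\R$ is assumed to be Fr\'echet differentiable. By Mignot's theorem \cite{M}, $f$ is directionally differentiable with $f'(\omega;\cdot)=\Pi_{K(\omega)}$, where
\begin{equation}\label{eq:K}
K(\omega)=\{u\in H^1_0(\Omega):u\ge0\text{ q.e.\ on }\{f(\omega)=0\},\ \dual{\omega-\V f(\omega)}u=0\}.
\end{equation}
Hence Assumption \ref{as:abs} holds with $Z=L^2(\Omega)$, $\Phi(q)=\alpha\Delta q-\kappa(H(q))$ and the embedding $B:L^2(\Omega)\to H^{-1}(\Omega)$. As $B$ has dense range, Theorem \ref{thm:gen} applies to this model.

\begin{assumption}\label{as:P}
For every $\ell\in\Uad$ with state $q$, condition (L) and at least one of (U1), (U2) hold:
\begin{itemize}
\item[(L)] $\partial_\ell\JJ(q,\ell)\le0$ a.e.\ in $\{\ell=a\}$.
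\item[(U1)] For a.e.\ $x$, the function $b-\kappa(H(q))$ is positive and non-decreasing in $t$.
\item[(U2)] There is $\delta>0$ with $\partial_\ell\JJ(q,\ell)\ge\delta$ a.e.\ in $\{\ell=b\}$.
\end{itemize}
\end{assumption}

\begin{remark}
These conditions can be read off from the data. Let $\kappa$ be non-increasing and let $H(q)(t)=\zeta_0+\int_0^tA(s)q(t-s)\,ds$, with $\zeta_0\in L^2(\Omega)$ and $0\le A\in L^\infty(0,T)$. Every state is non-negative and non-decreasing in time. So (U1) holds, whatever the objective, if $b>\kappa(\zeta_0)$ and $b$ is non-decreasing in time.

For $\JJ=\JJ_1(q)+\frac\nu2\|\ell-\ell_d\|^2_{L^2(\OT)}$, (L) holds if $\nu=0$, or if $\nu>0$ and $a\le\ell_d$. Condition (U2) holds if $\nu(b-\ell_d)\ge\delta$. Finally, (L) is void for $a=-\infty$, and (U2) is void for $b=\infty$.
\end{remark}

The first lemma says that, because of viscosity, the maximal load always leaves a positive driving force $z$.

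\begin{lemma}[Viscous lag]\label{lem:lag}
For every $\ell\in L^2(\OT)$, the state satisfies $\Delta q\in H^1_0(0,T;L^2(\Omega))$, so that $z\in L^2(\OT)$. If $\ell\in\Uad$ and {\rm(U1)} holds, then
\[
z\ge e^{-\alpha t/\epsilon}\big(b-\kappa(H(q))\big)>0\quad\text{a.e.\ in }\{\ell=b\}.
\]
\end{lemma}
\begin{proof}
We use the Lewy--Stampacchia inequality, see e.g.\ \cite{R}:
\begin{equation}\label{eq:LS}
\omega\le-\epsilon\Delta f(\omega)\le\omega^+\quad\forall\,\omega\in L^2(\Omega).
\end{equation}
Put $r=\ell-\kappa(H(q))$. The Picard iterates $q_0=0$, $q_{n+1}=\I f(\alpha\Delta q_n+r)$ converge to $q$ in $H^1(0,T;H^1_0(\Omega))$. By induction and \eqref{eq:LS}, $\Delta\dot q_n\in L^2(\OT)$ and $\epsilon|\Delta\dot q_{n+1}|\le\alpha|\Delta q_n|+|r|$. In the norm $\|e^{-2\alpha t/\epsilon}\cdot\|_{L^2(\OT)}$ this gives $\|\Delta\dot q_{n+1}\|\le\frac12\|\Delta\dot q_n\|+\frac1\epsilon\|r\|$. So $\Delta\dot q_n$ is bounded in $L^2(\OT)$, and the first claim follows.

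Now put $s=-\alpha\Delta q$ and $m=b-\kappa(H(q))$. Then $z\le m-s$, with equality where $\ell=b$. By \eqref{eq:LS}, $\dot s\le\frac\alpha\epsilon(m-s)^+$. Fix $x$ outside a null set and $t_0$ with $m_0:=m(t_0,x)<\infty$. By (U1),
\[
\dot s(\cdot,x)\le\tfrac\alpha\epsilon\big(m_0-s(\cdot,x)\big)^+\ \text{ a.e.\ in }(0,t_0),\qquad s(0,x)=0.
\]
Comparison with the corresponding ODE yields $s(t_0,x)\le m_0(1-e^{-\alpha t_0/\epsilon})$, which is the second claim.
\end{proof}

The control bounds carry information almost everywhere, whereas \eqref{eq:K} is a condition quasi-everywhere. The following form of the strong maximum principle links the two. Its test function is a standard one, cf.\ \cite{BP}.

\begin{lemma}\label{lem:mp}
Let $\omega\in L^2(\Omega)$ and $v=f(\omega)$. If $\psi\in H^1_0(\Omega)$ vanishes a.e.\ in $\{\omega\le0\}$, then $\psi=0$ q.e.\ on $\{v=0\}$.
\end{lemma}
\begin{proof}
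Replacing $\psi$ by $\min(|\psi|,1)$, we may assume $0\le\psi\le1$. For $\tau>0$, put $g_\tau=\psi\nabla v/(v+\tau)$ and test $-\epsilon\Delta v\ge\omega$ with $\psi^2/(v+\tau)\in\mathcal C$. We obtain
\[
\frac1\epsilon\int_\Omega\frac{\omega\psi^2}{v+\tau}\le\int_\Omega\big(2g_\tau\cdot\nabla\psi-|g_\tau|^2\big)\le2\int_\Omega|\nabla\psi|^2-\frac12\int_\Omega|g_\tau|^2 .
\]
Here $\omega\psi^2\ge0$, with strict inequality a.e.\ where $\psi\ne0$. Let $\tau\searrow0$. By monotone convergence, $\psi=0$ a.e.\ in $\{v=0\}$ and $\sup_\tau|g_\tau|\in L^2(\Omega)$. In particular, $\nabla\psi=g_\tau=0$ a.e.\ in $\{v=0\}$.

The functions $\psi_\tau=\tau\psi/(v+\tau)\in H^1_0(\Omega)$ have gradients $\frac\tau{v+\tau}(\nabla\psi-g_\tau)$. By dominated convergence, $\psi_\tau\to0$ in $H^1_0(\Omega)$, hence q.e.\ along a subsequence. Since $\psi_\tau=\psi$ q.e.\ on $\{v=0\}$, the claim follows.
\end{proof}

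\begin{theorem}[Strong stationarity for the single-field model]\label{thm:P}
Let Assumption \ref{as:P} hold. Let $\lb$ be a local minimizer of \eqref{eq:P}, or merely B-stationary, with state $\bar q$. Then there are $\xi\in H^1_T(0,T;H^{-1}(\Omega))$ and $\lambda\in L^2(0,T;H^1_0(\Omega))$ such that
\begin{subequations}\label{eq:ssP}
\begin{gather}
-\dot\xi-\alpha\Delta\lambda+[(\kappa\circ H)'(\bar q)]^*\lambda=\partial_q\JJ(\bar q,\lb),\\
\dual{\xi(t)}{f'(\bar z(t);v)}\ge\dual v{\lambda(t)}\quad\forall\,v\in H^{-1}(\Omega),\ \text{a.e.\ in }(0,T),\\
(\lambda+\partial_\ell\JJ(\bar q,\lb),\ell-\lb)_{L^2(\OT)}\ge0\quad\forall\,\ell\in\Uad.
\end{gather}
\end{subequations}
Conversely, every $\lb\in\Uad$ satisfying \eqref{eq:ssP} is B-stationary.
\end{theorem}
\begin{proof}
System \eqref{eq:ssP} is \eqref{eq:ss}, so the converse is part of Lemma \ref{lem:id}. Take $\lambda_1,\lambda_2$ from Theorem \ref{thm:two}. By \eqref{eq:halves} and \eqref{eq:h1}, it suffices to show that $\lambda_1\in\KK$.

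Let $\delta$ be as in (U2), or $\delta=1$ if only (U1) holds, and define
\[
\psi:=\min(\lambda_1^-,\delta)-\min(\lambda_2^-,\delta).
\]
Both functions $\lambda_i+\partial_\ell\JJ$ satisfy \eqref{eq:pw}. Up to null sets, there are three cases.
\begin{itemize}
\item In $\{a<\lb<b\}$ we have $\lambda_1=\lambda_2$, so $\psi=0$.
\item In $\{\lb=a\}$, (L) gives $\lambda_i\ge-\partial_\ell\JJ\ge0$, so $\psi=0$.
\item In $\{\lb=b\}$, (U2) gives $\lambda_i\le-\delta$, so $\psi=0$. If (U1) holds instead, then $\bar z>0$ there by Lemma \ref{lem:lag}.
\end{itemize}
Thus $\psi=0$ a.e.\ in $\{\bar z\le0\}$. For a.e.\ $t$, Lemma \ref{lem:mp} with $\omega=\bar z(t)$ shows that $\psi(t)=0$ q.e.\ on $\{\dot{\bar q}(t)=0\}$. On this set $\lambda_2(t)\ge0$ q.e., by \eqref{eq:h2}. Hence $\lambda_1(t)\ge0$ q.e.\ there as well.

Finally, $\lambda_1\in\overline{\KK-\KK}$ implies $\dual{\bar z(t)-\V\dot{\bar q}(t)}{\lambda_1(t)}=0$ for a.e.\ $t$. By \eqref{eq:K}, $\lambda_1\in\KK$.
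\end{proof}

\subsection{The two-field model ($L^2$-viscosity)}\label{sec:Q}

Let $\A:=-\alpha\Delta+\beta:H^1(\Omega)\to H^1(\Omega)^*$, with Neumann boundary conditions. By \cite[Sec.\,4.2]{B}, the control problem for the two-field model takes the form
\begin{equation}\tag{Q}\label{eq:Q}
\min_{\ell\in\Uad}\JJ(d,\varphi,\ell)\quad\text{s.t.}\quad
\left\{\begin{aligned}
&\epsilon\dot d=z^+,\quad z=\beta(\varphi-d)-\kappa(H(d)),\quad d(0)=0,\\
&\A\varphi=\beta d+\ell .
\end{aligned}\right.
\end{equation}
The objective $\JJ:L^2(\OT)\times L^2(0,T;H^1(\Omega))\times L^2(\OT)\to\R$ is assumed to be Fr\'echet differentiable. Eliminating $\varphi$, we arrive at \eqref{eq:prob} with $Y=Z=L^2(\Omega)$ and
\begin{gather*}
\V=\epsilon,\qquad f(\omega)=\omega^+/\epsilon,\qquad B=\beta\A^{-1},\\
\Phi(d)=\beta^2\A^{-1}d-\beta d-\kappa(H(d)),\qquad J(d,\ell)=\JJ\big(d,\A^{-1}(\beta d+\ell),\ell\big).
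\end{gather*}
Assumption \ref{as:abs} holds, with
\begin{equation}\label{eq:KQ}
\KK=\{u\in L^2(\OT):u=0\text{ a.e.\ in }\{\bar z<0\},\ u\ge0\text{ a.e.\ in }\{\bar z=0\}\}.
\end{equation}
Again $B$ has dense range, so Theorem \ref{thm:gen} applies. The next assumption places no restriction on the objective.

\begin{assumption}\label{as:Q}
The fatigue law and the bounds have the following properties.
\begin{enumerate}
\item There are constants $\zeta_0\in\R$ and $\gamma\ge0$ such that
\begin{equation}\label{eq:H}
H(d)(t)=\zeta_0+\int_0^te^{-\gamma(t-s)}d(s)\,ds .
\end{equation}
\item $\kappa\in C^2(\R)$ has bounded first and second derivatives. On $(\zeta_0,\infty)$ it is real analytic and non-constant, and $r^n(|\kappa'(r)|+|\kappa''(r)|)\to0$ as $r\to\infty$ for every $n$. We write $\kappa_\infty:=\lim_{r\to\infty}\kappa(r)$.
\item If $\kappa-\kappa_\infty$ is of the form $Ce^{-\theta r}$ on $(\zeta_0,\infty)$, we require $\gamma=0$ and put $\Sigma:=\{\kappa(\zeta_0),\kappa_\infty\}$. Otherwise we put $\Sigma:=\{\kappa(\zeta_0)\}$.
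\item For a.e.\ $x$, the functions $a(\cdot,x)$ and $b(\cdot,x)$ take at most countably many values, none of them in $\Sigma$.
\end{enumerate}
\end{assumption}

Examples are the laws $\kappa_\infty+C/(1+e^{r-r_0})$, $\kappa_\infty+Ce^{-r^2}$ and, for $\gamma=0$, $\kappa_\infty+Ce^{-r}$ on $[\zeta_0,\infty)$. The bounds may be rough in space and piecewise constant in time.

We shall compute the load on $\{z=0\}$. This involves second derivatives of $d$, which are only measures.

\begin{lemma}[Spatial regularity]\label{lem:reg}
Let Assumption \ref{as:Q} hold, let $\ell\in L^2(\OT)$, and let $\Omega'\Subset\Omega$ be a ball. Then $\dot d\in L^2(0,T;H^1(\Omega'))$. Moreover, $\nabla\dot d(t)\in BV(\Omega')$ for a.e.\ $t$, and $\int_0^T|\nabla^2\dot d(t)|(\Omega')\,dt<\infty$.
\end{lemma}
\begin{proof}
For a.e.\ $x$, the functions $d$ and $\zeta:=H(d)$ solve
\begin{equation}\label{eq:ode}
\epsilon\dot d=\big(\beta(\varphi-d)-\kappa(\zeta)\big)^+,\quad\dot\zeta=d-\gamma(\zeta-\zeta_0),\quad d(0)=0,\quad\zeta(0)=\zeta_0 .
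\end{equation}
Let $\eta\in C_c^\infty(\Omega)$ equal $1$ on $\Omega'$. By interior elliptic regularity, there are $\varphi_n\in C_c^\infty(\OT)$ with $\varphi_n\to\eta\varphi$ in $L^2(0,T;H^2(\Omega))$. Solve \eqref{eq:ode} with $\varphi_n$ in place of $\varphi$, and with $g_n(s)=\frac12(s+\sqrt{s^2+n^{-2}})$ in place of $s^+$. Note that $0\le g_n'\le1$ and $g_n''\ge0$. The resulting functions $d_n,\zeta_n,z_n$ are $C^2$ in $x$, and independent of $x$ near $\partial\Omega$.

By Gronwall's lemma, $\dot d_n\to\dot d$ in $L^2((0,T)\times\Omega')$, and $\nabla\dot d_n$ is bounded in $L^2(\OT)$. This proves the first claim. It also bounds $\nabla\zeta_n$ in $L^\infty(0,T;L^2(\Omega))$.

From $\int_\Omega\Delta(g_n(z_n))\,dx=0$ we get $\int_\Omega g_n''(z_n)|\nabla z_n|^2\,dx\le\|\Delta z_n\|_{L^1(\Omega)}$. Hence, with norms taken over $\Omega$ at time $t$,
\begin{align*}
\|\nabla^2\dot d_n\|_{L^1}\le C\|\nabla^2z_n\|_{L^1}
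&\le C\big(\|\nabla^2\varphi_n\|_{L^1}+\|\nabla^2d_n\|_{L^1}+\|\nabla^2\zeta_n\|_{L^1}+\|\nabla\zeta_n\|^2_{L^2}\big)\\
&\le C\Big(1+\|\nabla^2\varphi_n\|_{L^1}+\int_0^t\|\nabla^2\dot d_n\|_{L^1}\,ds\Big).
\end{align*}
Gronwall's lemma bounds $\nabla^2\dot d_n$ in $L^1(\OT)$. Lower semicontinuity of the total variation and Fatou's lemma give the remaining claims.
\end{proof}

We recall some facts from \cite[Secs.\,3.6, 3.7]{AFP}. A $BV$ function is approximately differentiable a.e., and its approximate gradient is the density of the absolutely continuous part of its derivative. Approximate gradients, understood in the sense of density, obey the product rule and vanish a.e.\ on level sets. If $u\in H^1(\Omega')$ and $\nabla u\in BV(\Omega')$, let $\Delta^{\rm ac}u$ be the density of the absolutely continuous part of $\Delta u$. Then, for each constant $c$,
\begin{equation}\label{eq:loc}
\nabla u=0\ \text{ a.e.\ in }\{u=c\},\qquad\Delta^{\rm ac}u=0\ \text{ a.e.\ in }\{\nabla u=0\}.
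\end{equation}

\begin{lemma}\label{lem:p}
In the situation of Lemma \ref{lem:reg}, there is a measurable function $p$ on $(0,T)\times\Omega'$, of bounded variation in $t$ for a.e.\ $x$, such that
\[
\Delta^{\rm ac}d(t)=p(t),\qquad\Delta^{\rm ac}\zeta(t)=\int_0^te^{-\gamma(t-s)}p(s)\,ds\qquad\forall\,t\in(0,T).
\]
The pointwise derivative $\partial_tp$ vanishes a.e.\ in $\{\dot d=0\}$.
\end{lemma}
\begin{proof}
Put $\sigma_t=\Delta\dot d(t)$. By Lemma \ref{lem:reg}, $\sigma=\sigma_t\,dt$ is a finite signed measure on $(0,T)\times\Omega'$. Choose a Lebesgue null set $\NN_1\subset\Omega'$ that carries the singular part of the $x$-marginal of $|\sigma|$. Outside $(0,T)\times\NN_1$, the disintegration theorem \cite[Sec.\,2.5]{AFP} gives $\sigma=\sigma^x\,dx$ and $|\sigma|=|\sigma^x|\,dx$, with finite measures $\sigma^x$ on $(0,T)$. For bounded Borel functions $\vartheta$ it follows that
\[
\Big(\Delta^{\rm ac}\int_0^T\vartheta\,\dot d\,dt\Big)(x)=\int_0^T\vartheta\,d\sigma^x\quad\text{for a.e.\ }x .
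\]
Thus $p(t,x):=\sigma^x((0,t))$ satisfies the two identities.

Let $F$ be a Borel representative of $\{\dot d=0\}$. Let $\NN_0$ be the set of points $(t,x)$ at which $n^N|\sigma_t|(\{x':|x'-x|<1/n\})$ is unbounded in $n\in\mathbb N$. We may take $\sigma_t$ to be Borel in $t$, so that $\NN_0$ is Borel. Its $t$-sections are Lebesgue null and carry the singular parts of the measures $\sigma_t$. By \eqref{eq:loc}, the absolutely continuous part of $\sigma_t$ vanishes on $\{\dot d(t)=0\}$. So $\NN_0$ is Lebesgue null and $|\sigma|(F\setminus\NN_0)=0$.

Consequently, for a.e.\ $x$, the restriction of $\sigma^x$ to the section $\{t:(t,x)\in F\}$ is concentrated on a Lebesgue null set. Since $\partial_tp(\cdot,x)$ is the density of the absolutely continuous part of $\sigma^x$, it vanishes a.e.\ in that section.
\end{proof}

\begin{proposition}[The bounds are inactive at the threshold]\label{prop:cq}
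Let Assumption \ref{as:Q} hold. Then every $\ell\in\Uad$ satisfies $a<\ell<b$ a.e.\ in $\{z=0\}$.
\end{proposition}
\begin{proof}
It suffices to work in $(0,T)\times\Omega'$ for a ball $\Omega'\Subset\Omega$. With the representatives from Lemma \ref{lem:p}, define
\[
W=(d,\nabla d,p),\quad X=(\zeta,\nabla\zeta,\Delta^{\rm ac}\zeta),\quad X^0=(\zeta_0,0,0),\quad V=W-\gamma(X-X^0).
\]
We index the three components by $1,2,3$. Then $\dot X=V=(\dot\zeta,\nabla\dot\zeta,\Delta^{\rm ac}\dot\zeta)$.

\emph{Step 1: identities almost everywhere.} In $\{z=0\}$ we have $\dot d=0$. By \eqref{eq:loc} and Lemma \ref{lem:p}, the pointwise time derivatives satisfy
\begin{equation}\label{eq:a1}
\dot W=0,\qquad\dot V=-\gamma V\qquad\text{a.e.\ in }\{z=0\}.
\end{equation}
For a.e.\ $t$, the function $\nabla z=\beta\nabla\varphi-\beta\nabla d-\kappa'(\zeta)\nabla\zeta$ vanishes a.e.\ in $\{z(t)=0\}$, and so does its approximate gradient. Taking the trace gives $\beta\Delta\varphi=\beta p+\kappa'(\zeta)X_3+\kappa''(\zeta)|X_2|^2$ there. Since $\ell=-\alpha\Delta\varphi+z+\kappa(\zeta)$, we obtain
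\begin{equation}\label{eq:a2}
\ell+\alpha p=\Gamma(X):=\kappa(X_1)-\tfrac\alpha\beta\big(\kappa'(X_1)X_3+\kappa''(X_1)|X_2|^2\big)\quad\text{a.e.\ in }\{z=0\}.
\end{equation}
As $d$ is non-decreasing in time, $d=0$ implies $\zeta=\zeta_0$. Hence \eqref{eq:loc} also gives
\begin{equation}\label{eq:a3}
p=0,\ X=X^0\ \text{ a.e.\ in }\{d=0\},\qquad V_3=0\ \text{ a.e.\ in }\{V_2=0\}.
\end{equation}
For a.e.\ $x$, the relations \eqref{eq:a1}--\eqref{eq:a3} hold for a.e.\ $t$. Fix such an $x$ and $c\in\R\setminus\Sigma$. By item 4 of Assumption \ref{as:Q} and Fubini's theorem, it is enough to show that
\[
E:=\{t:z(t,x)=0,\ \ell(t,x)=c\}
\]
is a null set. Suppose that it is not.

\emph{Step 2: differentiation along $E$.} Since $c\ne\kappa(\zeta_0)$, \eqref{eq:a2} and \eqref{eq:a3} show that $d>0$ a.e.\ in $E$. Where $d>0$, we have $X_1>\zeta_0$ and $V_1=\int_0^te^{-\gamma(t-s)}\dot d(s)\,ds>0$. For these times define
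\[
G_0=\Gamma(X)-\alpha p-c,\qquad G_n=\Gamma^{(n)}(X)[V,\dots,V]\quad(n\ge1).
\]
By \eqref{eq:a1}, $G_n$ is differentiable at a.e.\ point of $E$, with $\dot G_n=G_{n+1}-n\gamma G_n$. If $G_n$ vanishes a.e.\ in $E$, then so does $\dot G_n$, because almost every zero of $G_n$ is a limit of other zeros. As $G_0=0$ a.e.\ in $E$, induction shows that all $G_n$ vanish a.e.\ in $E$.

Fix a time at which all $G_n$ vanish and \eqref{eq:a3} holds. The function $\tau\mapsto\Gamma(X+\tau V)$ is analytic near $[0,\infty)$, so it equals $c+\alpha p$ for all $\tau\ge0$. With $u=\kappa-\kappa_\infty$ and $r=X_1+\tau V_1$, this reads
\begin{equation}\label{eq:hyp}
u(r)-P_1(r)u'(r)-P_2(r)u''(r)=c+\alpha p-\kappa_\infty\quad\forall\,r\ge X_1,
\end{equation}
where $P_1=\frac\alpha\beta(X_3+\tau V_3)$ and $P_2=\frac\alpha\beta|X_2+\tau V_2|^2$ are polynomials in $r$.

\emph{Step 3: behaviour at infinity.} The functions $u,u',u''$ decay faster than any power. Letting $r\to\infty$, we see that the right-hand side of \eqref{eq:hyp} is zero.

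If $V_2\ne0$, then $P_2$ has degree two, so $r^2|u''|\le C(|u|+r|u'|)$ for large $r$. Hence $U=(u,ru')$ satisfies $|U'|\le C'|U|/r$, and $r^{C'}|U(r)|$ is eventually non-decreasing. It also tends to zero, so $u=0$ for large $r$. This is impossible, since $\kappa$ is analytic and non-constant.

Therefore $V_2=0$, and $V_3=0$ by \eqref{eq:a3}. Now $u=P_1u'+P_2u''$ with constant coefficients and $P_2\ge0$. For $P_2>0$, the characteristic roots are real and have opposite signs. For $P_2=0$, the equation has order at most one. In either case the decaying solution $u$ is of the form $Ce^{-\theta r}$, and by analyticity this holds on all of $(\zeta_0,\infty)$. Item 3 of Assumption \ref{as:Q} then gives $\gamma=0$ and $\kappa_\infty\in\Sigma$. Hence $p=V_3=0$, and \eqref{eq:hyp} yields $c=\kappa_\infty\in\Sigma$, a contradiction.
\end{proof}

\begin{theorem}[Strong stationarity for the two-field model]\label{thm:Q}
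Let $\lb$ be a local minimizer of \eqref{eq:Q}, or merely B-stationary, with states $\bar d,\bar\varphi$. Suppose that Assumption \ref{as:Q} holds or, more generally, that $a<\lb<b$ a.e.\ in $\{\bar z=0\}$. Then there are unique $\xi\in H^1_T(0,T;L^2(\Omega))$, $w\in L^2(0,T;H^1(\Omega))$ and $\lambda\in L^2(\OT)$ such that
\begin{subequations}\label{eq:ssQ}
\begin{gather}
-\dot\xi-\beta(w-\lambda)+[(\kappa\circ H)'(\bar d)]^*\lambda=\partial_d\JJ(\bar d,\bar\varphi,\lb),\\
-\alpha\Delta w+\beta(w-\lambda)=\partial_\varphi\JJ(\bar d,\bar\varphi,\lb),\\
\epsilon\lambda=\chi_{\{\bar z>0\}}\xi\ \text{ a.e.\ in }\{\bar z\ne0\},\qquad0\le\epsilon\lambda\le\xi\ \text{ a.e.\ in }\{\bar z=0\},\\
(w+\partial_\ell\JJ(\bar d,\bar\varphi,\lb),\ell-\lb)_{L^2(\OT)}\ge0\quad\forall\,\ell\in\Uad.
\end{gather}
\end{subequations}
Conversely, every $\lb\in\Uad$ satisfying \eqref{eq:ssQ} is B-stationary.
\end{theorem}
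\begin{proof}
With $w=\A^{-1}(\beta\lambda+\partial_\varphi\JJ)$, system \eqref{eq:ssQ} is \eqref{eq:ss}; for the sign condition use \eqref{eq:halves} and \eqref{eq:KQ}. So the converse follows from Lemma \ref{lem:id}.

Take $\lambda_1,\lambda_2$ from Theorem \ref{thm:two}, and put $\hat\lambda=\lambda_1-\lambda_2$ and $\hat w=\beta\A^{-1}\hat\lambda$. By \eqref{eq:pw}, $\hat w=0$ a.e.\ in $\{a<\lb<b\}$. This set contains $\{\bar z=0\}$ up to a null set, by Proposition \ref{prop:cq} or by hypothesis. Since $\hat w(t)\in H^2_{\rm loc}(\Omega)$, its Laplacian vanishes a.e.\ in its zero set. Thus
\[
\beta\hat\lambda=-\alpha\Delta\hat w+\beta\hat w=0\quad\text{a.e.\ in }\{\bar z=0\}.
\]
By \eqref{eq:KQ}, each of \eqref{eq:h1} and \eqref{eq:h2} implies $\epsilon\lambda_i=\chi_{\{\bar z>0\}}\xi[\lambda_i]$ a.e.\ in $\{\bar z\ne0\}$. Altogether, $\epsilon\hat\lambda=\chi_{\{\bar z>0\}}M^*\hat\lambda$ a.e.\ in $\OT$. Now \eqref{eq:M} gives $\|e^{\rho t}\hat\lambda\|_\YY\le\frac12\|e^{\rho t}\hat\lambda\|_\YY$. Hence $\lambda_1=\lambda_2$, and \eqref{eq:halves} holds. The same argument, applied to two solutions of \eqref{eq:ssQ}, proves uniqueness.
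\end{proof}

\subsection{Sharpness of the hypotheses}\label{sec:ex}

All our counterexamples come from one observation.

\begin{lemma}\label{lem:fail}
Consider either model, with $H$ given by \eqref{eq:H}. Suppose that $\lb\in\Uad$ equals $a$ or $b$ at almost every point, and that $\KK\ne-\KK$. Then there is a bounded linear objective for which $\lb$ is the unique global minimizer but is not strongly stationary.
\end{lemma}
\begin{proof}
First we note that
\begin{equation}\label{eq:L1}
\|S(\ell)-S(\lb)\|_{L^1(\OT)}\le C\|\ell-\lb\|_{L^1(\OT)}\quad\forall\,\ell\in L^2(\OT).
\end{equation}
For \eqref{eq:Q}, this follows from Gronwall's lemma, because $\beta\A^{-1}$ is non-expansive in $L^1(\Omega)$. For \eqref{eq:P}, apply Gronwall's lemma to $\|\Delta(q-\bar q)(t)\|_{L^1(\Omega)}$. Here one uses $\|v\|_{L^1}\le C\|\Delta v\|_{L^1}$ for $v\in H^1_0(\Omega)$, and the estimate $\epsilon\|\Delta(f(\omega_1)-f(\omega_2))\|_{L^1}\le2\|\omega_1-\omega_2\|_{L^1}$ from \cite[Thm.\,1]{BS}.

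By \eqref{eq:M}, ${\rm id}-M\Pi_\KK$ is a homeomorphism of $\YY^*$. Lemma \ref{lem:S} gives $S'(\lb;h)=\I\Pi_\KK v_h$, where $v_h=({\rm id}-M\Pi_\KK)^{-1}Bh$. These $v_h$ are dense in $\YY^*$. If $S'(\lb;\cdot)$ were odd, then $v_{-h}=-v_h$ and $\Pi_\KK(-v_h)=-\Pi_\KK v_h$. So $\Pi_\KK$ would be odd, contrary to $\KK\ne-\KK$. Hence there are $h\in L^2(\OT)$ and $g\in L^\infty(\OT)$ with $(g,S'(\lb;h)+S'(\lb;-h))<0$. Put
\[
J(y,\ell)=\int_{\OT}g\,y+C_0\int_{\OT}\big(\chi_{\{\lb=a\}}-\chi_{\{\lb=b\}}\big)\ell,\qquad C_0>C\|g\|_\infty .
\]
By \eqref{eq:L1}, $j(\ell)-j(\lb)\ge(C_0-C\|g\|_\infty)\|\ell-\lb\|_{L^1}$ on $\Uad$. On the other hand, $j'(\lb;h)+j'(\lb;-h)<0$. By \eqref{eq:id}, this is incompatible with \eqref{eq:halves}.
\end{proof}

\begin{example}[The initial toughness is an exceptional bound]
Let $H$ be given by \eqref{eq:H}, and let $a\equiv\kappa(\zeta_0)$ or $b\equiv\kappa(\zeta_0)$. In both models, $\lb\equiv\kappa(\zeta_0)$ produces no damage and $\bar z=0$. So $\KK$ is the cone of non-negative functions, and Lemma \ref{lem:fail} applies. The positivity in (U1) therefore cannot be relaxed to non-negativity. Together with Theorem \ref{thm:Q}, this also proves the characterization in the introduction whenever items 1 and 2 of Assumption \ref{as:Q} hold and $\kappa-\kappa_\infty$ is not an exponential.
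\end{example}

\begin{example}[Condition (L) cannot be omitted]
Let $\kappa\equiv\kappa_0$, and let $a<\kappa_0<b$ be real constants, so that (U1) holds. Put $r_0^N=(\kappa_0-a)/(b-a)$. Let $\lb=a$ for $r_0<|x|<2$ and $\lb=b$ elsewhere. Let $v$ be the radial solution of $-\Delta v=\lb-\kappa_0$ in $\R^N$ that vanishes at $|x|=1$.

By the choice of $r_0$, the function $v$ is strictly decreasing for $|x|<1$ and strictly increasing for $1<|x|<2$. It tends to $-\infty$ at infinity. Let $\Omega$ be the ball whose radius is the first zero of $v$ beyond $1$. The state in \eqref{eq:P} is then $\bar q=\alpha^{-1}(1-e^{-\alpha t/\epsilon})v$, and $\bar z=\V\dot{\bar q}$. Hence $K(\bar z(t))=\{u:u\ge0\text{ q.e.\ on }\{|x|=1\}\}$, and Lemma \ref{lem:fail} applies.
\end{example}

\begin{example}[The two-field result needs fatigue]
Let $\kappa\equiv\kappa_0$ and $\Omega=(0,\pi)^N$. Define
\[
s(t)=1-\exp\Big(-\frac{\alpha\beta t}{\epsilon(\alpha+\beta)}\Big),\qquad a=\kappa_0+s(T/2)\cos x_1,\qquad b=\kappa_0+1+\cos x_1 .
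\]
These bounds do not depend on time, satisfy $a<b$, and differ a.e.\ from $\kappa_0$. Let $\lb=b$ for $t<T/2$ and $\lb=a$ afterwards. Using $\A z=\beta(\ell-\kappa_0+\alpha\Delta d)$, one checks that the solution of the state system in \eqref{eq:Q} is
\[
\bar d=\frac t\epsilon+\frac{s(t)}\alpha\cos x_1,\qquad\bar z=1+\frac\beta{\alpha+\beta}(1-s(t))\cos x_1>0\qquad\text{for }t<T/2,
\]
while $\bar d(t)=\bar d(T/2)$ and $\bar z=0$ for $t>T/2$. By \eqref{eq:KQ}, Lemma \ref{lem:fail} applies. Thus constant $\kappa$ cannot be admitted in Assumption \ref{as:Q}.
\end{example}

\begin{remark}
We do not know whether Proposition \ref{prop:cq} extends, for constant bounds, to algebraically decaying $\kappa$ or to general memory kernels. For such data we have Theorem \ref{thm:gen}, and Theorem \ref{thm:Q} under its condition on $\{\bar z=0\}$.
\end{remark}

\end{document}
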